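# Width Lower Bounds for Iterative and Approximate Propagation of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected networks of Gaussian belief functions whose labels are sets of variables. A propagation scheme is fixed in advance of the numerical inputs and is built from combination and marginalization. It may reuse and reweight evidence, change variables linearly, and add fixed Gaussian evidence, but it may not divide. If the messages have dimension less than a quarter of the branch-width, then every sequence of such schemes fails, for almost every input, to converge to the correct marginal covariance. Unlimited iteration therefore improves on the width of a join tree by at most a factor of four. Suppose further that each variable is a vector whose dimension exceeds its degree. Then, below a quarter of a reduced branch-width, no scheme of any length obtains the variances within a constant factor on all inputs.

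## 1. INTRODUCTION

Liu (1995), developing a proposal of Dempster (1990), proved that Gaussian belief functions obey the axioms of Shenoy and Shafer (1990). Their marginals can thus be found by combining and marginalizing along a join tree. The cost depends on the dimension of the messages, which is large when the network is far from being a tree.

A common response is to keep the messages small and to iterate the same two operations. For loopy Gaussian belief propagation the outcome is well understood. If it converges, its means are right and its variances are in general wrong (Weiss and Freeman 2001; Malioutov et al. 2006). Some remedies enlarge the local computations until they account for all cycles (Y. Liu et al. 2012; Yang et al. 2026). Others go beyond the two operations, for example by recovering variances from the response of the means (Welling and Teh 2004). This leaves a basic question. Could a better designed iteration, using only Liu's operations on small messages, converge to the right belief function, or at least come close to it?

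The closest arguments for the necessity of join trees do not answer it. Jensen and Jensen (1994) consider exact local methods. Kashyap (2009) bounds the size of exact graphical realizations of linear codes, and Atserias et al. (2007) treat local consistency for finite relations. The bounds of Chandrasekaran et al. (2008) concern discrete models and rest on complexity assumptions. Gaussian marginals can be computed in polynomial time, so such assumptions are of no help here. Moreover, a bound on exact computation says nothing by itself about limits.

This article gives unconditional lower bounds that do not depend on the number of steps. Consider a connected network whose labels are sets of variables, and let $b$ be its branch-width, the message dimension of its best binary join tree. We prove the following.

1. With messages of dimension less than $b/4$, an iteration converges to the correct marginal covariance only on a set of inputs of measure zero (Theorem 2).
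2. Suppose each variable is a vector whose dimension exceeds the number of labels containing it, the target included. Let $b'$ be the branch-width computed from the excess dimensions. With messages of dimension less than $b'/4$, some variance is wrong by a factor of at least $c(\log\kappa/\log\log\kappa)^{1/2}$ on some input whose precision matrices have eigenvalues in $[1/\kappa,\kappa]$ (Theorem 3). The constant $c>0$ depends only on the network.
3. The second statement needs some hypothesis of this kind. For scalar variables and pairwise labels, messages of dimension two give an error factor that is bounded over all inputs (Theorem 4).

The lower bounds apply to schemes that may depend in any way on the labels, but not on the numerical inputs. They do not apply to algorithms that divide one belief function by another or that derive variances from means. We do not claim that the constant $1/4$ or the rate in $\kappa$ is best possible.

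The paper is arranged as follows. Sections 2 and 3 represent networks and schemes. Section 4 proves a rounding lemma for low-rank matrices on trees, with a constant that is independent of the tree. Section 5 joins it to the theory of tangles to obtain one obstruction inequality. Sections 6 and 7 apply that inequality to iterative and to approximate computation.

## 2. REPRESENTATION OF NETWORKS

We describe a Gaussian belief function in configuration space by its *energy*. This is a nonnegative convex quadratic function on an affine subspace, equal to $+\infty$ elsewhere and taken up to an additive constant. The subspace expresses certainty, and directions in which the energy is constant express ignorance. Combination adds energies, and marginalization minimizes over the discarded variables (Liu 1995; see also Stein et al. 2024). The second-order part of either result depends only on the second-order parts of the operands. Since our bounds concern variances, we set all expectations to zero. For a symmetric matrix $K$ we write $K[y]=\langle y,Ky\rangle$.

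A *network* has a finite set of *sites*, and site $x$ carries $d_x\ge1$ scalar variables. The *labels* $L_1,\dots,L_n$, with $n\ge2$, are nonempty sets of sites that together cover all sites. We always assume that the network is *connected*: any two labels are joined by a chain of labels in which consecutive ones meet. The *target* $L_0$ consists of one site.

The configuration space is $S=\bigoplus_x\mathbb R^{d_x}$. The restriction of $s\in S$ to $L_i$ is denoted by $s_i$, and it lies in $S_i=\bigoplus_{x\in L_i}\mathbb R^{d_x}$. Put $\ell=\max_i\dim S_i$.

An *input* is a tuple $K=(K_1,\dots,K_n)$, where $K_i$ is a positive definite precision matrix on $S_i$. The marginal on the target has the positive definite precision matrix $f_K$ given by

$$f_K[\xi]=\min\Big\{\sum_{i=1}^nK_i[s_i]\;:\;s\in S,\ s_0=\xi\Big\}.\tag{1}$$

A *relation* is a tuple $r=(r_0,\dots,r_n)$, with $r_i\in S_i$, such that $\sum_{i:\,x\in L_i}r_{i,x}=0$ at every site $x$. Equivalently,

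$$\sum_{i=0}^n\langle r_i,s_i\rangle=0\qquad\text{for all }s\in S.\tag{2}$$

The relations form a Euclidean space $R$.

The *order* of a set $Y\subseteq\{1,\dots,n\}$ is the number of scalar variables that occur both in a label indexed by $Y$ and in a label indexed by $\{1,\dots,n\}\setminus Y$. Consider a tree with leaves $1,\dots,n$ whose internal vertices have degree three. Each edge cuts off a set of leaves. The *branch-width* $b$ is the minimum, over such trees, of the largest order of such a set. It agrees with treewidth up to a factor of $3/2$, apart from label size and an additive constant (Robertson and Seymour 1991).

**Example 1.** Take the vertices of a $q\times q$ grid as scalar sites and its edges as labels, with $q\ge2$. Then $\ell=2$ and $b=q$.

## 3. REPRESENTATION OF PROPAGATION SCHEMES

A *scheme* is a finite sequence of energies, called *messages*, each on its own Euclidean space. The first $n$ messages are the inputs. Each later message has the form

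$$\varphi(\xi)=\min_{\xi',\xi''}\big\{\gamma(\xi,\xi',\xi'')+\alpha'\varphi'(\xi')+\alpha''\varphi''(\xi'')\big\}.\tag{3}$$

Here $\varphi'$ and $\varphi''$ are earlier messages, either or both of which may be absent. The weights $\alpha',\alpha''>0$ and the Gaussian belief function $\gamma$ are arbitrary, but they do not depend on $K$. The last message is the *output* $\hat f_K$, an energy on $S_0$. The *width* is the largest dimension of a message. Inputs count as messages, so the width is at least $\ell$.

Since $\gamma$ may impose linear equations, (3) includes combination, marginalization, vacuous extension and linear changes of variables. A message may be used any number of times. Thus any finite run of loopy propagation, with any fixed schedule and fixed damping of the precisions, is a scheme. So is any finite run of join-graph propagation (Mateescu et al. 2010).

An optimal tree from Section 2, rooted at a label containing the target, gives a scheme of width at most $\max(b,\ell)$. By Liu's theorem its output is exactly $f_K$.

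The *error factor* of a scheme at $K$ is the least $C\in[1,\infty]$ with

$$C^{-1}f_K\le\hat f_K\le Cf_K .$$

It is the largest factor by which the scheme misstates the variance of a linear combination of the target variables.

We now put schemes in a form that records their width but not their individual steps. From here on, trees are finite and rooted, with at most two children per vertex. We write $v'\preceq v$ when $v'$ is $v$ or a descendant of $v$.

A *realization of width at most $w$* consists of:

- a tree, and a set $E$ of its leaves, each $e\in E$ having a *type* $i(e)\in\{1,\dots,n\}$;
- a Euclidean space $H_v$ for each vertex, with $H_e=S_{i(e)}$ for $e\in E$;
- a subspace $W$ of $S_0\oplus\bigoplus_vH_v$ such that, for every $v$, the bilinear form

$$(\theta,u)\longmapsto\sum_{v'\preceq v}\langle\theta_{v'},u_{v'}\rangle\qquad\text{on }W^\perp\times W\tag{4}$$

has rank at most $w$.

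The $S_0$ component of $u$ is written $u_0$. Put $K_v=K_{i(v)}$ for $v\in E$, and $K_v=I$ otherwise. The output of the realization is

$$\hat f_K[\xi]=\min\Big\{\sum_vK_v[u_v]\;:\;u\in W,\ u_0=\xi\Big\}.\tag{5}$$

If the output is finite for one input, it is finite for all inputs. Also,

$$K\le aK'\ \text{ with }a\ge1\quad\Longrightarrow\quad\hat f_K\le a\hat f_{K'}.\tag{6}$$

**Lemma 1.** *Every scheme of width at most $w$ has a realization of width at most $w$ with the same output.*

*Proof.* Unfold the scheme into its computation tree by making a separate copy of a message for each use. Let $E$ consist of the copies of inputs, and let $\xi_v$ be the argument of the message at $v$. Let $\alpha_v$ be the product of the weights on the path from $v$ to the root.

For $v\notin E$, the energy $\alpha_v\gamma_v$ is finite on a linear subspace. There it equals $|u_v|^2$, where $u_v\in H_v$ is a linear function of $\xi_v$ and the arguments of the children. Call an assignment $(\xi_v)$ admissible if every $\gamma_v$ is finite on it. Put $u_e=\sqrt{\alpha_e}\,\xi_e$ for $e\in E$ and $u_0=\xi_{\rm root}$. Let $W$ be the image of the admissible assignments. Expanding (3) recursively gives (5).

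Suppose $u$ comes from an admissible assignment with $\xi_v=0$. Setting all arguments outside the subtree of $v$ to zero gives another admissible assignment. Its image agrees with $u$ on that subtree and vanishes elsewhere. Hence (4) vanishes for this $u$ and every $\theta\in W^\perp$. Such $u$ form a subspace of codimension at most $w$ in $W$. ∎

**Lemma 2.** *Suppose $\hat f_K$ is finite and $u$ attains (5). Then the vector $\theta$ with $\theta_0=-\hat f_K\xi$ and $\theta_v=K_vu_v$ lies in $W^\perp$.*

*Proof.* The quadratic form $\sum_vK_v[u'_v]-\hat f_K[u'_0]$ is nonnegative for $u'\in W$ and vanishes at $u$. Its gradient at $u$ is therefore orthogonal to $W$. ∎

The spaces $W$ and $W^\perp$ play the roles of voltages and currents in Tellegen's theorem for electrical networks.

For $\lambda\in\mathbb R^E$ and $s\in S$, let $\lambda\otimes s$ be the vector with component $s_0$ in $S_0$, component $\lambda_es_{i(e)}$ at each $e\in E$, and zero elsewhere. Define $\lambda\otimes r$ in the same way for $r\in R$. Then $|\lambda\otimes s|\le(1+|\lambda|^2)^{1/2}|s|$, and likewise for $r$.

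## 4. ROUNDING IN TERMS OF SWEEP OPERATORS

The trees above can be arbitrarily deep, so we cannot afford even a small loss at each level. This section rounds nearly diagonal matrices to diagonal ones with a total loss that is independent of the tree.

A *system* $Q$ assigns to each vertex $v$ a vector $Q_v$ in a fixed Euclidean space. Define

$$\partial Q(v)=Q_v-\sum_{v'\text{ child of }v}Q_{v'},\qquad\|Q\|=\sum_v|\partial Q(v)| .$$

Since $Q_v=\sum_{v'\preceq v}\partial Q(v')$, we have $|Q_v|\le\|Q\|$.

A *region* $\Omega$ is a connected set of vertices. It is itself a tree, whose root we call its *top*. Let $\|Q\|_\Omega$ be the norm of $Q$ restricted to this tree. Cutting the edge above a vertex $v$ changes $\partial Q$ at its parent by $Q_v$. So for any partition into regions,

$$\sum_\Omega\|Q\|_\Omega\le\|Q\|+\sum_\Omega|Q_{{\rm top}(\Omega)}|,\qquad\|Q\|\le2\sum_\Omega\|Q\|_\Omega.\tag{7}$$

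The next two lemmas adapt standard devices from martingale theory: the estimate behind Tanaka's formula, and a stopping-time decomposition.

**Lemma 3.** *Let $g$ be convex, positively homogeneous and $\Lambda$-Lipschitz on a closed convex cone containing every $Q_v$. Then $\|g\circ Q\|\le3\Lambda\|Q\|$.*

*Proof.* Since $g$ is subadditive, $\partial(g\circ Q)(v)\le\Lambda|\partial Q(v)|$. The positive parts of these numbers thus sum to at most $\Lambda\|Q\|$. The numbers themselves sum to $g(Q_{\rm root})\ge-\Lambda\|Q\|$. Hence their negative parts sum to at most $2\Lambda\|Q\|$. ∎

**Lemma 4.** *For every system $Q$ in $\mathbb R^D$ there is a partition into regions with $\sum_\Omega\|Q\|_\Omega\le(1+18D)\|Q\|$, in which each region is of one of two kinds:*

- *a single vertex with $Q_v=0$;*
- *a region on which $\pm Q_v(p)\ge\frac12|Q_v|_\infty>0$, for one fixed coordinate $p$ and one fixed sign.*

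*Proof.* Start a region at the root. If $Q$ vanishes there, the region is that vertex alone. Otherwise take the coordinate of largest modulus and its sign, and extend the region downward as long as the stated inequality holds. Each child at which the extension stops is an *exit*, and it starts a new region in the same way.

In a region of the second kind, let $\nu=Q_{\rm top}/|Q_{\rm top}|$. Then $|\nu(p)|=|\nu|_\infty\ge D^{-1/2}$. Every unit vector within distance $|\nu(p)|/3$ of $\nu$ satisfies the inequality defining the region. Hence each exit $v$ satisfies $\langle\nu,Q_v\rangle\le(1-\frac1{18D})|Q_v|$. Taking the inner product of $\nu$ with

$$Q_{\rm top}=\sum_{v\in\Omega}\partial Q(v)+\sum_{\text{exits }v}Q_v$$

gives

$$|Q_{\rm top}|\le\sum_{v\in\Omega}|\partial Q(v)|+\Big(1-\frac1{18D}\Big)\sum_{\text{exits }v}|Q_v|.$$

This inequality is trivial for regions of the first kind. Every exit is the top of another region, so summation yields $\sum_\Omega|Q_{{\rm top}(\Omega)}|\le18D\|Q\|$. Now apply (7). ∎

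Consider matrices whose rows are divided into groups, with one possibly empty group for each column. Call such a matrix *diagonal* if each column vanishes outside its own group, and *hollow* if each column vanishes inside its own group. Every matrix $M$ is uniquely a sum ${\rm diag}\,M+{\rm hol}\,M$ of these two kinds. The rank of a diagonal matrix is the number of its nonzero columns.

**Lemma 5.** *For every system $Q$ of hollow matrices and every integer $w\ge0$, there is a system $\zeta$ of diagonal matrices with $\|\zeta\|=O(\|Q\|)$ such that, for every vertex $v$ and every diagonal $Z$,*

$${\rm rank}(Z+Q_v)\le w\quad\Longrightarrow\quad{\rm rank}(Z-\zeta_v)\le2w.$$

*The implied constant depends only on $w$ and the size of the matrices.*

*Proof.* We use induction on $w$. For $w=0$ take $\zeta=0$.

Let $w\ge1$. By Lemma 4 and (7), it suffices to construct $\zeta$ on each region with $\|\zeta\|_\Omega=O(\|Q\|_\Omega)$. On a single vertex with $Q_v=0$, take $\zeta_v=0$.

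On any other region, let the distinguished entry lie in row $\rho$ and column $a$. Since $Q$ is hollow, $\rho$ belongs to the group of a column $a'\ne a$. We sweep on this entry and then delete the columns $a,a'$ and their row groups. A star will denote restriction to what remains. On the remaining rows and columns put

$$\Gamma_v(\rho',a'')=\frac{Q_v(\rho',a)\,Q_v(\rho,a'')}{Q_v(\rho,a)} .$$

A diagonal matrix vanishes in all three positions on the right. Hence $Z^*+Q_v^*-\Gamma_v$ is a submatrix of the Schur complement of $Z+Q_v$ at the nonzero pivot $(\rho,a)$. It follows that

$${\rm rank}(Z+Q_v)\le w\quad\Longrightarrow\quad{\rm rank}(Z^*+Q_v^*-\Gamma_v)\le w-1.\tag{8}$$

The matrix $\Gamma_v$ does not depend on $Z$. Up to sign, each of its entries has the form

$$\frac{yz}{t}=\frac{(y+z)^2}{4t}-\frac{(y-z)^2}{4t},\qquad |y|,|z|\le2t .$$

Both terms, taken to be zero at the origin, are convex, positively homogeneous and Lipschitz on this cone. Lemma 3 gives $\|\Gamma\|_\Omega=O(\|Q\|_\Omega)$.

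Apply the induction hypothesis, with $w-1$, to the hollow system $Q^*-{\rm hol}\,\Gamma$ on $\Omega$. Call the result $\zeta'$. Let $\zeta={\rm diag}\,\Gamma+\zeta'$, extended by zero to the deleted positions. Then $\|\zeta\|_\Omega=O(\|Q\|_\Omega)$. If ${\rm rank}(Z+Q_v)\le w$, then by (8) the matrix $Z^*-{\rm diag}\,\Gamma_v-\zeta'_v$ has at most $2(w-1)$ nonzero columns. The two deleted columns bring the total to at most $2w$. ∎

## 5. OBSTRUCTION BY TANGLES

We use the duality between branch-width and tangles (Robertson and Seymour 1991; see also Geelen et al. 2006) in the following form. Let $p<b$ be an integer, and suppose every singleton has order at most $p$. Then certain subsets of $\{1,\dots,n\}$ can be called *small* in such a way that:

- (T1) if $Y$ has order at most $p$, then $Y$ or its complement is small;
- (T2) no three small sets cover $\{1,\dots,n\}$;
- (T3) every singleton is small.

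**Theorem 1.** *Suppose $\ell\le w<b/4$. Fix bases $(r^k)$ of $R$ and $(s^j)$ of $S$. There is $\delta>0$ with the following property. Take any tree, any set $E$ of leaves with types $i(e)$ and real weights $t_e$, and any system of matrices $P_v=(P_v^{kj})$ of rank at most $w$. Then for some $k$ and $j$,*

$$\big|P^{kj}_{\rm root}+\langle r^k_0,s^j_0\rangle\big|+\sum_{e\in E}\big|P_e^{kj}-t_e\langle r^k_{i(e)},s^j_{i(e)}\rangle\big|+\sum_{v\notin E}\big|\partial P^{kj}(v)\big|\ \ge\ \delta.\tag{9}$$

*Proof.* Let $\eta$ be the largest value of the left side. Implied constants below depend only on the network, the bases and $w$. Regard each $P_v$ as a bilinear form on $R\times S$. Define $A_i(r,s)=\langle r_i,s_i\rangle$, and put $A(y)=\sum_{i=0}^ny_iA_i$ for $y\in\mathbb R^{n+1}$.

*Step 1: coordinates.* For a scalar variable $a$, let $I(a)\subseteq\{0,\dots,n\}$ index the labels containing it. Then $R=\bigoplus_aR_a$, where $R_a$ consists of the vectors in $\mathbb R^{I(a)}$ with sum zero. We write a bilinear form as a matrix with one column for each $a$, whose row group is a basis of $R_a$.

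A column $Z_a$ of a diagonal matrix is then a linear functional on $R_a$. This is a vector in $\mathbb R^{I(a)}$ modulo constants, so

$$N(Z)=\sum_a(\max Z_a-\min Z_a)$$

is a norm on diagonal matrices. The matrix $A(y)$ is diagonal, and its column $a$ is $(y_i)_{i\in I(a)}$.

*Step 2: rounding.* Put $\bar A_v=\sum_{e\in E,\,e\preceq v}t_eA_{i(e)}$. Then $\|P-\bar A\|=O(\eta)$. Since $\bar A$ is diagonal, $\|{\rm hol}\,P\|=O(\eta)$. Apply Lemma 5 to ${\rm hol}\,P$ and set $D={\rm diag}\,P-\zeta$. Every $D_v$ is diagonal with at most $2w$ nonzero columns, and

$$\|D-\bar A\|=O(\eta),\qquad|D_{\rm root}+A_0|=O(\eta).\tag{10}$$

*Step 3: a potential.* Choose small sets as above with $p=4w$. This is possible because singletons have order at most $\ell\le w$. Call $y\in\mathbb R^{n+1}$ *allowed* if $y_0=0$ and the set $Y(y)=\{i:y_i>0\}$ is covered by two small sets. For diagonal $Z$ define

$$F(Z)=\min\{N(Z-A(y)):y\text{ allowed}\}.$$

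The allowed vectors form a finite union of polyhedra and $N$ is a polyhedral norm, so the minimum is attained. The function $F$ is 1-Lipschitz for $N$.

We claim that if $Z$ has at most $2w$ nonzero columns and $y$ attains $F(Z)$, then $Y=Y(y)$ is itself small. Subtract a sufficiently small $\varepsilon>0$ from every $y_i$ with $i\in Y$. The vector remains allowed. Call $a$ *split* if $I(a)$ meets both $Y$ and $\{0,\dots,n\}\setminus Y$. The term of $N(Z-A(y))$ belonging to $a$ behaves as follows:

- it is unchanged if $a$ is not split;
- it falls by $\varepsilon$ if $a$ is split and $Z_a=0$;
- it rises by at most $\varepsilon$ if $a$ is split and $Z_a\ne0$.

The last case occurs at most $2w$ times. By minimality, so does the second. Hence $Y$ has order at most $4w$. Its complement cannot be small, since together with the two small sets covering $Y$ it would violate (T2). By (T1), $Y$ is small.

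*Step 4: summation.* Let $v\notin E$. By the claim, the sum of the minimizers for the at most two children of $v$ is allowed. Therefore

$$F(D_v)\le\sum_{v'\text{ child of }v}F(D_{v'})+N(\partial D(v)).$$

For $e\in E$, (T3) gives $F(D_e)\le N(D_e-t_eA_{i(e)})$. Summing over the tree and using (10), we obtain $F(D_{\rm root})=O(\eta)$, and hence $F(-A_0)=O(\eta)$.

On the other hand, let $y$ be allowed. By (T2), $y_i\le0$ for some $i\ge1$. Thus $A_0+A(y)=A(y')$ with $y'_0=1$ and $y'_i\le0$. Along a shortest chain of labels from $L_0$ to $L_i$, consecutive labels share variables that are all distinct. Their terms in $N(A(y'))$ sum to at least $1$. So $F(-A_0)\ge1$, and $\eta$ is bounded below by a positive constant. ∎

We shall apply Theorem 1 to vectors $\theta^k\in W^\perp$ and $u^j\in W$ in a realization of width at most $w$. The matrices

$$P_v^{kj}=\sum_{v'\preceq v}\langle\theta^k_{v'},u^j_{v'}\rangle$$

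have rank at most $w$ by (4), and $P^{kj}_{\rm root}=-\langle\theta^k_0,u^j_0\rangle$. So for any real weights $t_e$ there are $k$ and $j$ with

$$\big|\langle\theta^k_0,u^j_0\rangle-\langle r^k_0,s^j_0\rangle\big|+\sum_{e\in E}\big|\langle\theta^k_e,u^j_e\rangle-t_e\langle r^k_{i(e)},s^j_{i(e)}\rangle\big|+\sum_{v\notin E}\big|\langle\theta^k_v,u^j_v\rangle\big|\ \ge\ \delta.\tag{11}$$

Only the tree, the types and the rank condition were used. Hence (11) also holds when the realization belongs to a network with the same labels and different dimensions $d_x$.

## 6. ITERATIVE COMPUTATION OF GAUSSIAN BELIEF FUNCTIONS

An *iteration of width at most $w$* is any sequence of schemes of width at most $w$, with outputs $\hat f^1,\hat f^2,\dots$. The schemes need not be related to one another. The inputs form an open convex subset of a Euclidean space, and measure will mean Lebesgue measure on this set.

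**Lemma 6.** *If $\hat f^m_K\to f_K$ on a set of inputs of positive measure, then a subsequence converges to $f_K$ at every input.*

*Proof.* After finitely many terms the outputs are finite, and by (6) they are bounded at each input.

Fix an input $K^\circ$, a vector $\xi$ and one realization. Give $\bigoplus_vH_v$ the inner product defined by the matrices $K_v^\circ$. The feasible set in (5) is an affine subspace $a+W_0$ with $a\perp W_0$, and $|a|^2=\hat f_{K^\circ}[\xi]$. Let $\Pi$ be the orthogonal projection onto $W_0$. The form defined by another input $K$ is represented by $I+\Delta$, where $\Delta$ is linear in $K-K^\circ$. Minimization gives

$$\hat f_K[\xi]=\langle a,(I+\Delta)a\rangle-\big\langle\Pi\Delta a,(I+\Pi\Delta\Pi)^{-1}\Pi\Delta a\big\rangle .$$

The operator norm of $\Delta$ is at most $1/2$ on a complex ball about $K^\circ$ whose radius depends only on $K^\circ$. On this ball the formula, extended bilinearly, is holomorphic and bounded by $2\hat f_{K^\circ}[\xi]$.

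By Montel's theorem and a diagonal argument, a subsequence of the matrices $\hat f^m_K$ converges at all inputs to a real-analytic function of $K$. This function agrees with the real-analytic function $f_K$ on a set of positive measure, and hence everywhere. ∎

**Theorem 2.** *Consider a connected network of branch-width $b$, and let $w<b/4$.*

1. *For every iteration of width at most $w$, the set of inputs $K$ with $\hat f^m_K\to f_K$ has measure zero.*
2. *For every set $\mathcal O$ of inputs of positive measure there is $\varepsilon>0$ such that every scheme of width at most $w$, whatever its length, has error factor greater than $1+\varepsilon$ somewhere in $\mathcal O$.*

*Proof.* Part 2 follows from part 1, since its failure would give an iteration converging on $\mathcal O$. For part 1 we may assume $w\ge\ell$, as otherwise there are no schemes. Suppose the assertion fails. By Lemma 6 we may assume convergence at every input. Take realizations by Lemma 1. We suppress the index $m$, and $o(1)$ refers to $m\to\infty$.

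*Step 1: test inputs.* Call $(s,r)\in S\times R$ *positive* if $\langle r_i,s_i\rangle>0$ for all $i\ge1$. Positive pairs exist. Indeed, let every coordinate of $s$ be $1$. For each $i\ge1$ choose a chain of labels from $L_0$ to $L_i$. At each link choose a shared variable, and give it the value $-1$ in the earlier label and $+1$ in the later one. The sum of all these relations has $\langle r_i,s_i\rangle=1$ for every $i\ge1$.

Positivity is an open condition. So we can choose finitely many pairs $(s^j,r^j)$ such that the $s^j$ span $S$, the $r^j$ span $R$, and every $(s^j,r^k)$ is positive.

For a positive pair $(s,r)$, let $K_i$ be $r_ir_i^{\mathsf T}/\langle r_i,s_i\rangle$ plus the orthogonal projection onto $s_i^\perp$. Then $K_i$ is positive definite and $K_is_i=r_i$. By (2), $s$ attains (1) for $\xi=s_0$, and $f_Ks_0=-r_0$.

*Step 2: the minimizers of the scheme.* Let $u\in W$ attain (5) for this $K$ and $\xi=s_0$. Let $\theta\in W^\perp$ be given by Lemma 2. For a tuple $M=(M_i)$ of symmetric matrices and small $\eta$ of either sign,

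$$\hat f_{K+\eta M}[s_0]\le\hat f_K[s_0]+\eta\sum_{e\in E}M_{i(e)}[u_e].$$

The left side converges to

$$f_{K+\eta M}[s_0]=f_K[s_0]+\eta\sum_{i\ge1}M_i[s_i]+O(\eta^2).$$

Let $m\to\infty$, and then let $\eta\to0$ from both sides. Since $M$ is arbitrary,

$$\sum_{e:\,i(e)=i}u_eu_e^{\mathsf T}\longrightarrow s_is_i^{\mathsf T}\qquad(i=1,\dots,n).\tag{12}$$

In particular $\sum_eK_{i(e)}[u_e]\to f_K[s_0]$, and so $\sum_{v\notin E}|u_v|^2\to0$.

Put $\lambda_e=\langle u_e,s_{i(e)}\rangle/|s_{i(e)}|^2$. Write $\lambda_{(i)}$ for the restriction of $\lambda$ to the leaves of type $i$. By (12), the components of the $u_e$ orthogonal to $s_{i(e)}$ have total squared norm $o(1)$. Consequently

$$|\lambda_{(i)}|\to1,\qquad|u-\lambda\otimes s|\to0,\qquad|\theta-\lambda\otimes r|\to0.\tag{13}$$

*Step 3: common weights.* Let $u^j,\theta^j,\lambda^j$ belong to the pair $(s^j,r^j)$. Since $\langle\theta^k,u^j\rangle=0$, equations (2) and (13) give

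$$\sum_{i=1}^n\big(1-\langle\lambda^k_{(i)},\lambda^j_{(i)}\rangle\big)\langle r^k_i,s^j_i\rangle\longrightarrow0 .$$

The first factor is $\frac12|\lambda^k_{(i)}-\lambda^j_{(i)}|^2+o(1)$, and the second is a positive constant. Hence $|\lambda^k-\lambda^j|\to0$ for all $k$ and $j$.

Extract bases from the $r^k$ and the $s^j$, and put $t_e=(\lambda_e^1)^2$. By (13) and the Cauchy–Schwarz inequality, the left side of (11) tends to zero for all $k$ and $j$. This contradicts Theorem 1. ∎

Thus the least width of an iteration that converges to the correct marginal lies between $\max(b/4,\ell)$ and $\max(b,\ell)$. On the grid of Example 1, messages of dimension at least $q/4$ are necessary. This remains so if convergence is demanded only on a small open set of weakly coupled inputs.

## 7. APPROXIMATE COMPUTATION OF GAUSSIAN BELIEF FUNCTIONS

The error in Theorem 2 could be very small. We now show that spare dimensions at the sites amplify it without bound. The method is to magnify a realization repeatedly and to gain a fixed amount at each magnification by strict convexity. It follows the pattern of lower bounds on the distortion of self-similar graphs in Euclidean space (Newman and Rabinovich 2003).

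Let $\deg(x)$ be the number of indices $i\in\{0,\dots,n\}$ with $x\in L_i$. Call the network *thick* if $d_x>\deg(x)$ at every site. Its *reduced network* has the same labels and the dimensions $d_x-\deg(x)$. Let $b'$ be the branch-width of the reduced network.

Call a realization *$(C,\kappa)$-accurate* if its error factor is at most $C$ whenever all eigenvalues of all the $K_i$ lie in $[1/\kappa,\kappa]$. Fix $\varepsilon\in(0,1]$ and define

$$J(W,s)=\min_{\lambda\in\mathbb R^E}\big\{|\lambda|^2+\varepsilon^{-2}\,{\rm dist}(\lambda\otimes s,W)^2\big\}.\tag{14}$$

Define $J(W^\perp,r)$ in the same way for $r\in R$.

**Lemma 7.** *If $W$ is $(C,\kappa)$-accurate with $C<\infty$, and $1+\varepsilon^{-2}\max(|s|,|r|)^2\le\kappa$, then $J(W,s)\le nC$ and $J(W^\perp,r)\le nC$.*

*Proof.* For a vector $z$ put $M_z=(I+\varepsilon^{-2}zz^{\mathsf T})^{-1}$. Then

$$M_z[y]=\min_{t\in\mathbb R}\{\varepsilon^2t^2+|y-tz|^2\},\qquad M_z[z]\le\varepsilon^2 .$$

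First take $K_i=M_{s_i}$. By (5) and (1),

$$\varepsilon^2J(W,s)\le\hat f_K[s_0]\le Cf_K[s_0]\le Cn\varepsilon^2 .$$

Next take $K_i=M_{r_i}^{-1}$. Lemma 2, with $\xi=-\hat f_K^{-1}r_0$, gives $\theta\in W^\perp$ with $\theta_0=r_0$ and $\sum_vK_v^{-1}[\theta_v]=\hat f_K^{-1}[r_0]$. By (1), (2) and the Cauchy–Schwarz inequality, $f_K^{-1}[r_0]\le\sum_{i\ge1}K_i^{-1}[r_i]$. Therefore

$$\varepsilon^2J(W^\perp,r)\le\hat f_K^{-1}[r_0]\le Cf_K^{-1}[r_0]\le Cn\varepsilon^2.\qquad∎$$

Now assume that the network is thick. Call $(s,r)$ *orthogonal* if $\langle r_{i,x},s_x\rangle=0$ for all $i\in\{0,\dots,n\}$ and all $x\in L_i$. At a site $x$ the vectors $r_{i,x}$ sum to zero, so they span at most $\deg(x)-1$ dimensions. For an orthogonal pair we can therefore choose orthogonal decompositions

$$\mathbb R^{d_x}=N_x^0\oplus N_x^1\oplus N_x^2,\qquad s_x\in N^0_x,\quad\dim N^1_x=d_x-\deg(x),\quad r_{i,x}\in N^2_x .$$

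Let $S'\subseteq S$ and $R'\subseteq R$ consist of the configurations and relations whose components at each site $x$ lie in $N_x^1$. Orthonormal bases of the $N_x^1$ identify $S'$ and $R'$ with the corresponding spaces of the reduced network. For $\sigma\in S'$ and $\rho\in R'$, the pairs $(s+\sigma,r)$ and $(s,r+\rho)$ are orthogonal, and

$$\langle r_i+\rho_i,\;s_i+\sigma_i\rangle=\langle\rho_i,\sigma_i\rangle\qquad(i=0,\dots,n).\tag{15}$$

For $0<h\le\varepsilon$, let $g$ act as multiplication by $h^{-k}$ on each $N^k_x$. Let $G$ act as $g$ on $S_0$ and on each $H_e$ with $e\in E$, and as $h^{-1}$ on every other $H_v$. We call $W'=GW$ the *magnification* of $W$ at $(s,r)$.

**Lemma 8.** *Let $W$ be a $(C,\kappa)$-accurate realization of width at most $w$, and let $B\ge1$.*

1. *$W'$ is a $(C,h^2\kappa)$-accurate realization of width at most $w$.*
2. *Let $\sigma\in S'$ satisfy $|\sigma|\le1$ and $J(W',s+\sigma)\le B$. If $\lambda$ and $\lambda'$ attain $J(W,s)$ and $J(W',s+\sigma)$, then*
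$$|\lambda'-\lambda|^2\le J(W',s+\sigma)-J(W,s)+5Bh/\varepsilon .$$
3. *Part 2 also holds with $W^\perp$, $(W')^\perp$, $r$ and $\rho\in R'$ in place of $W$, $W'$, $s$ and $\sigma$.*

*Proof.* (1) The map $G$ is symmetric and acts on each summand separately. So $(W')^\perp=G^{-1}W^\perp$, and the ranks in (4) are unchanged. Put $\tilde K_i=h^2gK_ig$. The output of $W'$ at $K$ and $\xi$ is $h^{-2}\hat f_{\tilde K}[g^{-1}\xi]$. A change of variables in (1) gives $f_K[\xi]=h^{-2}f_{\tilde K}[g^{-1}\xi]$. The eigenvalues of $hg$ lie in $[h,h^{-1}]$, which proves the claim.

(2) The map $G^{-1}$ is a contraction. It takes $W'$ to $W$, and $\lambda'\otimes(s+\sigma)$ to $\lambda'\otimes(s+h\sigma)$. Let $d={\rm dist}(\lambda'\otimes(s+\sigma),W')$, so that $d\le\varepsilon\sqrt B$. Since $|\lambda'|^2\le B$,

$${\rm dist}(\lambda'\otimes s,W)\le d+h\sqrt{2B}.$$

The objective in (14), evaluated at $\lambda'$, is thus at most $J(W',s+\sigma)+5Bh/\varepsilon$. That objective is the squared norm plus a convex function. So its value at $\lambda'$ is at least $J(W,s)+|\lambda'-\lambda|^2$.

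(3) The map $h^2G$ is a contraction. It takes $(W')^\perp$ to $W^\perp$, and $\mu\otimes(r+\rho)$ to $\mu\otimes(r+h\rho)$. The proof of part 2 now applies. ∎

**Theorem 3.** *Consider a connected thick network, and let $w<b'/4$. There is $c>0$, depending only on the network, with the following property. For every scheme of width at most $w$, whatever its length, and every $\kappa\ge16$, there is an input with all eigenvalues in $[1/\kappa,\kappa]$ at which the error factor is at least*

$$c\left(\frac{\log\kappa}{\log\log\kappa}\right)^{1/2}.$$

*Proof.* We may take $w$ to be the largest integer below $b'/4$, and assume $w\ge\ell$. Fix orthonormal bases $(\rho^k)$ and $(\sigma^j)$ for the relations and configurations of the reduced network. Let $\delta\le1$ be given for them by Theorem 1.

Suppose the scheme is $(C,\kappa)$-accurate with $C<\infty$. Put

$$B=nC,\qquad p=\Big\lfloor\frac{64B^2}{\delta^2}\Big\rfloor+1,\qquad\varepsilon=\frac{\delta}{6Bp},\qquad h=\frac{\varepsilon\delta^2}{320B^2}.$$

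We shall derive a contradiction from the assumption

$$h^{2p}\kappa\ge1+\varepsilon^{-2}p^2.\tag{16}$$

Begin with a realization $W$ of the scheme and the orthogonal pair $s=0$, $r=0$. We perform $p$ rounds. Each round replaces $W$ by its magnification at $(s,r)$, and adds either one $\sigma^j$ to $s$ or one $\rho^k$ to $r$. The pair stays orthogonal, and all configurations and relations that occur have norm at most $p$. By (16) and Lemmas 7 and 8(1), every value of $J$ that occurs is at most $B$. We show that each round can raise

$$\Phi=J(W,s)+J(W^\perp,r)$$

by at least $\delta^2/(32B)$.

In a given round, let $\lambda$ and $\mu$ attain $J(W,s)$ and $J(W^\perp,r)$. Let $\lambda^j$ and $\mu^k$ attain $J(W',s+\sigma^j)$ and $J((W')^\perp,r+\rho^k)$. Put

$$y^j=\lambda^j\otimes(s+\sigma^j),\qquad z^k=\mu^k\otimes(r+\rho^k).$$

These vectors have norm at most $p\sqrt{2B}$. Let $u^j$ and $\theta^k$ be their orthogonal projections onto $W'$ and $(W')^\perp$ respectively. Then $|u^j-y^j|$ and $|\theta^k-z^k|$ are at most $\varepsilon\sqrt B$.

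Apply (11), for the reduced network, to $\theta^k$ and $u^j$ with weights $t_e=\mu_e\lambda_e$. Replacing $\theta^k,u^j$ by $z^k,y^j$ changes its left side by at most

$$|\theta^k-z^k|\,|u^j|+|z^k|\,|u^j-y^j|\le3\varepsilon Bp=\delta/2 .$$

After this replacement the first term vanishes by (15), and the terms with $v\notin E$ vanish as well. Again by (15), what remains is at most $\sum_e|\mu^k_e\lambda^j_e-\mu_e\lambda_e|$. Hence for some $k$ and $j$,

$$\delta/2\le\sqrt B\,\big(|\mu^k-\mu|+|\lambda^j-\lambda|\big).$$

One of the two differences therefore has squared norm at least $\delta^2/(16B)$. Make the corresponding move, to $s+\sigma^j$ or to $r+\rho^k$, and keep the other member of the pair. Parts 2 and 3 of Lemma 8, one of them with a zero increment, show that $\Phi$ rises by at least

$$\frac{\delta^2}{16B}-\frac{10Bh}{\varepsilon}=\frac{\delta^2}{32B}.$$

After $p$ rounds we have $\Phi>2B$, which is impossible.

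So (16) fails. Since $B\ge2$, our choice of parameters gives $\log\kappa\le C_1B^2\log B$, where $C_1$ depends only on $\delta$. If $B\le\log\kappa$, then $B^2\ge\log\kappa/(C_1\log\log\kappa)$. If $B>\log\kappa$, a bound of the same form is immediate. As $C=B/n$, the theorem follows. ∎

The bound passes to iterations. For given $\kappa$, choose a finite set of inputs in the stated range such that every input $K$ in the range satisfies $K'/2\le K\le2K'$ for one of them. By (6), the error factor at $K$ is at most four times that at $K'$. Hence any iteration of width at most $w$ has, at one fixed input, an error factor of at least a quarter of the bound infinitely often.

**Example 2.** In Example 1, let every site carry six variables. Then $\deg(x)\le5$, the network is thick, and $b'\ge q$. No iteration of width less than $q/4$ eventually obtains the target variances within a constant factor on all inputs.

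Finally, thickness cannot simply be dropped in favor of a condition on $b$. The reason is that linear constraints in two variables have certificates with few cycles, an idea familiar from Shostak (1981).

**Theorem 4.** *Suppose every site is scalar and every label has at most two sites. Then some scheme of width at most two has error factor at most $2^n$ at every input.*

*Proof.* Regard the labels as edges and loops of a multigraph. Let $\mathcal Y$ be the family of connected sets of labels that contain the target site and have at most one cycle. For $Y\in\mathcal Y$, let $f^Y_K$ be the marginal precision obtained from the labels in $Y$ alone. It is computed with width two, by absorbing pendant trees and carrying two variables around the cycle. The scheme outputs $\sum_{Y\in\mathcal Y}f_K^Y$. Since $f_K^Y\le f_K$, this is at most $2^nf_K$.

For the lower bound, write each $K_i[s_i]$ as a sum of squares of at most two linear forms, and list all these forms as $\psi_1,\psi_2,\dots$. Let $X_0$ be the target variable. Then

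$$f_K^{-1}=\min\Big\{|\mu|_2^2:\sum_k\mu_k\psi_k=X_0\Big\}.$$

Choose a solution $\mu$ of least $\ell^1$ norm that is supported on linearly independent forms, as is possible by linear programming. Then $|\mu|_2^2\le|\mu|_1^2\le2nf_K^{-1}$.

By independence, each connected component of the labels used by $\mu$ has no more labels than sites. So the component $Y$ containing the target belongs to $\mathcal Y$. Its terms $\mu_k\psi_k$ already sum to $X_0$. Hence $f^Y_K\ge|\mu|_2^{-2}\ge f_K/(2n)\ge2^{-n}f_K$. ∎
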